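# Deconvolution with replicate observations without assuming an independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deconvolution from replicate observations assumes that the noise is independent of the variable of interest. We ask whether two replicates can establish this assumption. We suppose only that the two errors are conditionally i.i.d. and symmetric. Their law may depend in any way on the target and on unobserved characteristics of the subject. We prove that if the observations have the same law as in a model with independent noise and a sub-Gaussian target, then that model is the true one. The exact tail condition is an integral test: for a target density proportional to $e^{-Q}$ with $Q$ regular, and a Laplace noise, the conclusion holds if and only if $\int^\infty Q(x)x^{-3}dx=\infty$. We deduce a test of independence that has exact level and is consistent against all light-tailed alternatives. Lastly, we build confidence sets for a bounded target that are valid whatever the dependence. When independence holds, their Wasserstein diameter is $(\log M)^{-1/2}$ for $M$ pairs, up to $\log\log M$ factors. This order is optimal, whatever the number of non-replicated observations.

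**Keywords.** Deconvolution; Replicate observations; Nonclassical measurement error; Identification; Specification test; Honest confidence sets

## 1. Introduction

The interval $X$ between the last menstrual period and the onset of a spontaneous pregnancy cannot be observed. Ultrasound measures it with an error. To recover the law of $X$, Comte, Samson and Stirnemann [2014] combine a sample of singleton pregnancies,
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$
with a sample of twin pregnancies, in which one onset is measured on two embryos:
$$Y_{n+j,1}=X_{n+j}+\varepsilon_{n+j,1},\quad Y_{n+j,2}=X_{n+j}+\varepsilon_{n+j,2},\qquad j=1,\dots,M.\tag{2}$$
They take the noise to be symmetric and independent of $X$. Independence is what turns (1) into a convolution, and it is open to doubt. A late onset means a smaller embryo on the day of the scan, and the precision of the scan may also vary with the mother and the operator. Since neither $X$ nor $\varepsilon$ is ever observed, it is not clear that data can settle the matter.

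Independence of the target and the noise is maintained in the theory of two replicates. This applies to identification (Kotlarski [1967]), to estimation (Li and Vuong [1998], Delaigle et al. [2008], Comte and Kappus [2015], Capitao-Miniconi et al. [2024]) and to confidence bands (Kato et al. [2021]). Works that relax it put something else in its place. Hu and Schennach [2008] use a third measurement and injectivity conditions. Staudenmayer et al. [2008] take conditionally Gaussian errors. Evdokimov and Zeleneev [2024] use an instrument and small errors, and Zhao et al. [2026] let the noise depend on observed covariates. There is a reason for this: bivariate mixtures of product laws are in general not identified (Hall and Zhou [2003]). One would therefore expect that a model with independent noise could fit the twins perfectly and still return the wrong law for $X$.

In this article we show that symmetry rules this out, and we find the exact tail condition under which it does so. The competing explanations of the data are subject to no smoothness, moment or injectivity condition, and characteristic functions may vanish. To our knowledge, no result of this kind was available for two replicates.

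The tools have classical origins. The uniqueness proof uses a Phragmén–Lindelöf argument in a quadrant, as in the uncertainty principle of Hardy [1933]. An integral test of the same form as ours governs Vul's uniqueness theorem for the transform $\int\cos(x\sqrt\lambda)\,d\sigma(\lambda)$, which also appears in Krein's theory of evenly positive definite functions (see Sodin [2021] for Vul's theorem). The counterexamples use the products of Ingham [1934].

Section 2 describes the model. Section 3 contains the identification theorem and its converse. Section 4 deals with testing and confidence sets, and Section 5 with the scope of the results. All proofs are in Section 6.

## 2. Model and notation

We write $\mu^*(s)=\int e^{isx}\mu(dx)$ and $\star$ for convolution. A measure and its density are denoted by the same letter. The positive constants $c,C$ may change from one occurrence to the next. The following assumption is in force throughout.

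**Assumption (A).** Subjects are i.i.d. Each carries an unobserved pair $(X,G)$, where $G$ is a random probability measure on $\mathbb R$, symmetric about $0$. Given $(X,G)$, the errors of the subject are i.i.d. with law $G$.

The joint law of $(X,G)$ is arbitrary, and we call it a *twin model*. A generic pair $(Y_1,Y_2)$ from (2) has characteristic function
$$\psi(s,t)=\mathbb E\big[e^{i(s+t)X}G^*(s)G^*(t)\big],$$
and a singleton $Y$ has the law of $Y_1$.

The model is *classical* if $G$ equals a nonrandom law $g$. This is equivalent to the mutual independence of $X,\varepsilon_1,\varepsilon_2$. If $f$ is the law of $X$, we then have
$$\psi(s,t)=f^*(s+t)\,g^*(s)\,g^*(t).\tag{3}$$
We say that the classical model $(f,g)$ is *identified* if every twin model satisfying (3) has $X\sim f$ and $G=g$ almost surely. General twin models are not determined by $\psi$, even when all variables are bounded.

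**Example 1.** In a first model, $X=0$ with probability $1/5$, and the errors are then $\pm1$. Otherwise $X=\pm1/2$, with probability $2/5$ each, and the errors are $\pm1/2$. In a second model, $X=0$ with probability $4/5$, and the errors then have law $(\delta_{-1}+2\delta_0+\delta_1)/4$. Otherwise $X=\pm1$, with probability $1/10$ each, and there is no error. In both models, the law of the pair on $\{-1,0,1\}^2$ is
$$\frac1{20}\begin{pmatrix}3&2&1\\2&4&2\\1&2&3\end{pmatrix}.$$

Tails are measured as follows. A *gauge* is a nondecreasing function $\ell:[0,\infty)\to(0,\infty)$ with $\ell(2x)/\ell(x)\to1$ as $x\to\infty$. We set
$$Q(x)=\frac{x^2}{\ell(|x|)},\qquad \mathcal I(\ell)=\int_1^\infty\frac{Q(x)}{x^3}\,dx .$$
A variable $X$, or its law, is *light* if $\mathbb P(|X|>x)\le Ce^{-Q(x)}$ for some gauge with $\mathcal I(\ell)=\infty$. Bounded and sub-Gaussian variables are light.

## 3. Identification

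### 3.1. General result

**Theorem 1.** *Let $g$ be any symmetric law. If $f$ is light, the classical model $(f,g)$ is identified. If $g$ is Gaussian, it is identified for every $f$.*

Here is the idea. Under (3), the random function $G^*(s)/g^*(s)$ extends to an entire function whose square has expectation $1$. By symmetry of $G$, this square is nonnegative on the imaginary axis as well as on the real axis. Its $\mathbb L^1$ norm is thus equal to $1$ on both axes, and the tail condition forces it to be constant.

Symmetry cannot be replaced by a zero conditional mean.

**Example 2.** Let $f=(\delta_{-1}+\delta_1)/2$ and let $g$ be a Laplace density. Put $\mu_\pm=(\cos\theta\,\delta_{\pm1}\pm\sin\theta\,\delta_{\mp1})/\sqrt2$. For small $\theta>0$, both $\mu_\pm\star g$ are positive, and $\sum_\pm(\mu_\pm\star g)^{\otimes2}$ is the law given by (3). The means of these two components, once normalized, differ from $\pm1$.

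### 3.2. Necessity of the tail condition

We use a condition satisfied by the Laplace, logistic and Student densities.

**Assumption (B).** $g$ is a symmetric density, and $g(x+z)\le Ae^{A|z|}g(x)$ for some $A$ and all $x,z$.

**Theorem 2.** *Assume* **(B)**, *and let $f$ have a density at least $ce^{-Q}$ for a gauge with $\mathcal I(\ell)<\infty$. For every $\eta>0$, there is a twin model satisfying (3) in which the law of $X$ is not $f$, and in which $(1-\eta)g\le G\le(1+\eta)g$ almost surely.*

The two models give exactly the same law to both samples. Together, Theorems 1 and 2 yield a dichotomy.

**Corollary 1.** *Under* **(B)**, *the classical model with $f\propto e^{-Q}$ is identified if and only if $\mathcal I(\ell)=\infty$. With $f\propto e^{-|x|^p}$, it is identified if and only if $p\ge2$.*

For instance, $f\propto\exp\{-x^2/\log^\beta(e+|x|)\}$, with $\beta\ge0$, gives an identified model exactly when $\beta\le1$.

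## 4. Inference

### 4.1. An exact test of independence

Take five independent twin pairs $\mathbf Y^{(1)},\dots,\mathbf Y^{(5)}$, with within-pair differences $D^{(i)}$, and two singletons $Y,Y'$. Form the independent vectors
$$\mathbf A=\mathbf Y^{(1)}+\mathbf Y^{(2)}+(D^{(3)},D^{(3)}),\qquad \mathbf B=(Y+Y'+D^{(4)},\;Y+Y'+D^{(5)}).$$

**Theorem 3.** *In every classical model, $\mathbf A$ and $\mathbf B$ have the same law. Conversely, suppose that*

*(a) $Y$ is light, or*

*(b) $X$ is bounded and $\mathbb Ee^{c|Y|}<\infty$ for some $c>0$.*

*If $\mathbf A$ and $\mathbf B$ have the same law, then the model is classical.*

The data provide $\lfloor M/5\rfloor\wedge\lfloor n/2\rfloor$ independent copies of $(\mathbf A,\mathbf B)$. We apply to them the randomized permutation version of the bivariate Smirnov test, which has exact level and is consistent whenever the two laws differ (Bickel [1969]). The resulting test has exact level under every classical model. Its power tends to one under every nonclassical model satisfying (a) or (b).

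### 4.2. Confidence sets and resulting rates

Suppose now that a bound on $X$ is known, as it is for the onset of pregnancy. Let $\mathcal P$ be the set of all twin models with $|X|\le1$. Let $\hat\psi$ be the empirical characteristic function of the $M$ pairs, and set
$$\|\psi\|_\diamond^2=\iint_{[-1,1]^2}|\psi(s,t)|^2ds\,dt+\int_{-1}^1\big(|\psi(s,-s)|^2+|\psi(s,0)|^2\big)ds .$$
For $\alpha\in(0,1/2)$, let $\hat{\mathcal C}$ be the set of laws of $X$ in those models of $\mathcal P$ that satisfy $\|\psi-\hat\psi\|_\diamond^2\le8/(\alpha M)$. Diameters are taken in the Wasserstein distance $\mathcal W_1$.

**Theorem 4.** *(i) For every $M$ and every model in $\mathcal P$, the set $\hat{\mathcal C}$ contains the law of $X$ with probability at least $1-\alpha$.*

*(ii) Under a classical model $(f,g)\in\mathcal P$, for $M$ large, with probability at least $1-\alpha$,*
$$\operatorname{diam}\hat{\mathcal C}\le C(g,\alpha)\sqrt{\frac{\log\log M}{\log M}} .$$

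*(iii) Assume moreover that* **(B)** *holds and that $f$ has a density bounded away from zero on some interval. Let $\mathcal C$ be any confidence set based on (1) and (2) with coverage at least $1-\alpha$ over $\mathcal P$. Then, under $(f,g)$, uniformly in $n$ as $M\to\infty$,*
$$\mathbb P\Big(\operatorname{diam}\mathcal C\ge\frac{c}{\sqrt{\log M}\,\log\log M}\Big)\ge1-2\alpha-o(1).$$

## 5. Concluding remarks

For a light target, independence of the noise is equivalent, under **(A)**, to a property of the law of the observations. The twins, which were introduced to calibrate the noise, can therefore also validate the convolution model. The price is high. With an ordinary smooth noise, estimation rates are polynomial when independence is assumed. Confidence sets that do not assume it shrink only logarithmically, and additional singletons do not help.

Two limits should be kept in mind. First, a shift common to both embryos moves the centre of their conditional law, so it is counted as part of $X$. Second, when the test rejects, Example 1 shows that further assumptions are needed to identify the target. We also leave open the exact power of $\log\log M$ in Theorem 4.

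## 6. Appendix: Proofs

We use freely the elementary properties of regularly varying functions (Bingham et al. [1987], Section 1.5). We also use the fact that $\log\|F\|$ is subharmonic when $F$ is holomorphic with values in a Banach space. For random variables, $\|\cdot\|$ is the $\mathbb L^2$ norm.

### 6.1. A Phragmén–Lindelöf lemma

**Lemma 1.** *Let $\mathcal I(\ell)=\infty$. Let $u$ be continuous on the closed first quadrant, subharmonic inside and nonpositive on the axes. Assume that, for all large $\rho$,*
$$u(x+iy)\le\rho y\quad\text{whenever }0\le y\le\rho/\ell(\rho).$$
*Then $u\le0$.*

*Proof.* Let $D_r$ be the quarter disc of radius $r$. Scaling, the map $z\mapsto z^2$, reflection and Hopf's lemma give two facts.

* The harmonic measure of the arc of $D_{2r}$ is at most $Cxy/r^2$ on $D_r$.
* The harmonic measure $\omega$ of the segment $[0.65r,0.75r]$ in $D_r$ is at least $cxy/r^2$ on $D_{r/2}$. It is at most $Cy/r$ when $x\in\{0.6r,0.8r\}$ and $y\le r/10$.

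Suppose that $u\le Axy$ on $D_r$ and that $\rho=Ar/4$ is large. Put $y_0=(\rho/\ell(\rho))\wedge(r/10)$. The function $Axy-u$ is nonnegative and superharmonic on $D_r$. It is at least $Ary/3$ on the rectangle $[0.6r,0.8r]\times[0,y_0]$, hence at least $cAry_0\,\omega$ on its top and vertical sides. By the minimum principle, this last bound holds on $D_r$ outside the rectangle. Thus $Axy-u\ge cA(y_0/r)xy$ on $D_{r/2}$. It follows that, for an absolute $c_0\in(0,1]$,
$$u\le A'xy\ \text{ on }D_{r/2},\qquad\text{where}\quad \frac1{A'}=\frac1A+c_0\Big(\frac1A\wedge\frac1{\ell(\rho)}\Big).\tag{4}$$

Fix $\rho_*$ such that, for $\rho\ge\rho_*$, the hypothesis holds and $\ell(\rho)\le(1+c_0)\ell(\rho/4)$. For $R>\rho_*$, put $r_0=R/(2\ell(R))$. Then $u\le2Rr_0$ on $D_{2r_0}$. By the first fact, $u\le A_0xy$ on $D_{r_0}$, with $A_0=C_0\ell(R)$ and $C_0\ge8$ absolute.

Iterate (4), with $r_k=2^{-k}r_0$ and $\rho_k=A_kr_k/4$, until the first index $K$ with $\rho_K<\rho_*$. We have $\rho_0\ge R$ and $1/4\le\rho_{k+1}/\rho_k\le1/2$. By the choice of $\rho_*$, the inequality $A_k\le C_0\ell(\rho_k)$ passes from $k$ to $k+1$. Therefore
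$$\frac1{A_K}\ge\frac{c_0}{C_0}\sum_{k<K}\frac1{\ell(\rho_k)}\ge c\int_{4\rho_*}^R\frac{d\rho}{\rho\,\ell(\rho)} .$$
As $R\to\infty$, we get $A_K\to0$ and $r_K\ge\rho_*/A_K\to\infty$. Hence $u\le0$. □

### 6.2. Proof of Theorem 1

We first prove a local statement, which will also serve for Theorem 3.

**Lemma 2.** *Let $J$ be a symmetric set containing a neighbourhood of $0$. Let $\varphi$ be real, even and nonzero on $J$, with $\varphi(0)=1$. Suppose that a twin model satisfies $\psi(s,t)=f^*(s+t)\varphi(s)\varphi(t)$ on $J^2$, where $f$ is light. Then $X\sim f$, and $G^*(s)=\varphi(s)$ a.s. for each $s\in J$.*

*Proof.* Let $X_0\sim f$ and $v(s)=e^{isX}G^*(s)/\varphi(s)$. For $s,t\in J$,
$$\langle v(s),v(t)\rangle=f^*(s-t)=\langle e^{isX_0},e^{itX_0}\rangle .\tag{5}$$
Hence there is a linear isometry $U$, defined on the closed span of $\{e^{isX_0}:s\in J\}$, with $Ue^{isX_0}=v(s)$. The map $s\mapsto e^{isX_0}$ is entire with values in $\mathbb L^2$. By the identity theorem, all its values lie in that span. Thus $V(s)=Ue^{isX_0}$ is an entire extension of $v$.

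Its Taylor coefficients satisfy $\sum_k\|V_k\|r^k<\infty$ for all $r$. So $m(s)=e^{-isX}\sum_kV_ks^k$ is almost surely an entire function. At the rational points near $0$, it equals $G^*/\varphi$. It is therefore even and real on $\mathbb R$, and consequently real on $i\mathbb R$.

The function $\Xi(s)=V(s)V(-s)=m(s)^2$ is entire with values in $\mathbb L^1$, and it is nonnegative on both axes. By (5), $\mathbb E\,\Xi(s)=1$ for small real $s$, hence for all complex $s$. So $u=\log\mathbb E|\Xi|$ is continuous, subharmonic and zero on the axes. By the Cauchy–Schwarz inequality,
$$u(x+iy)\le\log\mathbb Ee^{2|y||X_0|}.$$

Let $\rho$ be large and $y_\rho=\rho/(8\ell(\rho))$. Then $Q(x)\ge4y_\rho x$ for $x\ge\rho$, so that
$$\mathbb Ee^{2y_\rho|X_0|}\le e^{2\rho y_\rho}+C\le e^{3\rho y_\rho}.$$
By Jensen's inequality, $u(x+iy)\le3\rho|y|$ for $|y|\le y_\rho$. Lemma 1 applies in each quadrant, with the gauge $24\ell$, and shows that $\Xi$ is bounded.

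By Liouville's theorem, $\Xi\equiv\Xi(0)=1$. Hence $m\equiv1$ and $V(s)=e^{isX}$. This gives $G^*(s)=\varphi(s)$ for $s\in J$. It also gives $\mathbb Ee^{isX}=\langle V(s),V(0)\rangle=f^*(s)$ for all real $s$. □

If $f$ is light, apply Lemma 2 with $\varphi=g^*$ and $J=\{g^*\ne0\}$. For $s\notin J$, we have $\mathbb EG^*(s)^2=\psi(s,-s)=0$. Thus $G=g$ almost surely.

Now let $g=\mathcal N(0,\sigma^2)$, with $f$ arbitrary. The law of $Y_1-Y_2$ is $\mathbb E[G\star G]=\mathcal N(0,2\sigma^2)$. So $G^*$ is a.s. entire, and
$$\mathbb E|G^*(x+iy)|^2\le\mathbb EG^*(iy)^2=e^{\sigma^2y^2}.$$
The function $\Xi(s)=G^*(s)^2e^{\sigma^2s^2}$ has expectation $1$, is nonnegative on both axes, and satisfies $\log\mathbb E|\Xi(x+iy)|\le\sigma^2x^2$. Lemma 1, with a constant gauge and the axes exchanged, again gives $\Xi\equiv1$. Hence $G=g$, and then $X\sim f$ by (3). □

### 6.3. The construction behind Theorem 2

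**Lemma 3.** *Let $\mathcal I(\ell)<\infty$ and $\eta>0$. There exist a random variable $Z$, a random real even function $k$, and a finite positive measure $\nu$ with density at most $Ce^{-Q}$, such that:*

*(i) the signed measure $\mu=\delta_Z+k(\cdot-Z)$ satisfies $\mathbb E[\mu^*(s)\mu^*(t)]=\nu^*(s+t)$ for all real $s,t$;*

*(ii) $\mathbb Ee^{Q(Z)}<\infty$, and $\int|k|e^Q\le\eta$ almost surely;*

*(iii) $\int z^2k(z)dz\ne0$ with positive probability.*

We first solve (i) up to a small error. This error is absorbed by contracted copies of the approximate solution, and the process is iterated.

*Proof.* Put
$$w(a)=\int_0^{|a|}\frac{dt}{\ell(\sqrt t)},\qquad q(x)=w(x^2),\qquad W=40w .$$
The function $w$ is concave on $[0,\infty)$, subadditive and regularly varying of index $1$. We have $q\sim Q$ at infinity, and $\mathcal I(\ell)<\infty$ gives $\sum_m2^{-m}w(2^m)<\infty$. Moreover,
$$q(x+y)\le2q(x)+2q(y),\qquad W(a/16)\le W(a)/4+C .$$
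In this proof, $\hat F$ is defined by $F(a)=\int e^{iua}\hat F(u)du$, and similarly in two variables. The *spectrum* of $F$ is the support of $\hat F$.

**Step 1. Two entire functions.** Take the product over $m\ge m_0$ of the functions $\sin(e2^{-m}z)/(e2^{-m}z)$, each repeated $\lceil KW(2^{m+1})\rceil$ times. Recall that $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}(1\wedge|\zeta|^{-1})$. For any $K,\delta>0$ and $m_0$ large, the product has spectrum in $[-\delta,\delta]$ and modulus at most $C\exp\{\delta|\operatorname{Im}z|-KW(|z|)\}$.

Let $\theta$ be this function for $K=2$ and $\delta=1/64$. Convolving indicators with the transforms of such products gives smooth cut-off functions. Their inverse transforms, and the derivatives of these, are $O(e^{-KW})$ with $K$ as large as we wish. All cut-offs below are of this kind.

Next, let
$$n_m=\lceil 2w(2^{m-1})-w(2^m)\rceil,\qquad \lambda_0(z)=\prod_{m\ge1}(1-2^{-m}z^2)^{n_m}.$$
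We have $n_m=o(w(2^m))$, and by telescoping $\sum_{2^m>r}n_m2^{-m}\sim w(r)/r$. Let $z=x+iy$ and $r=|z|^2$. Use $\log|1-\zeta|\le\log(1+|\zeta|)$ when $2^m\le r$, and $\log|1-\zeta|\le-\operatorname{Re}\zeta+|\zeta|^2/2$ otherwise. This gives
$$\log|\lambda_0(z)|\le\frac{w(r)}r(2y^2-r)+o(w(r))\le2q(y)-q(x)/2+C.$$
Let $\lambda$ be the probability density proportional to $\lambda_0^2$. By Cauchy's inequalities,
$$|\lambda^{(j)}(x)|\le C\,j!\,r^{-j}e^{5q(r)}e^{-q(x)/2}\qquad(j\ge0,\ r>0).\tag{6}$$

**Step 2. Kernels.** Let $\tau\in(0,1)$ be small. For kernels $\Lambda(x;a,b)$, write $\Lambda\equiv\Lambda'$ if
$$\int e^{i(s+t)x}(\Lambda-\Lambda')(x;\tau s^2,\tau t^2)\,dx=0\qquad\text{for all real }s,t.$$
This relation is preserved by convolution in $x$, by multiplication by functions of $(a,b)$, and by the contractions
$$\Lambda_{[j]}(x;a,b)=4^j\Lambda(4^jx;a/16^j,b/16^j).$$
For $a=\tau s^2$, $b=\tau t^2$ and $\omega=s+t$, we have $(a-b)^2=\tau\omega^2\{2(a+b)-\tau\omega^2\}$. Integration by parts then gives
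$$(a-b)^{2j}\lambda\equiv\tau^j\mathcal D^j\lambda,\qquad\text{where }\ \mathcal D=-2(a+b)\partial_x^2-\tau\partial_x^4 .\tag{7}$$

For $\zeta=(\xi,\beta,\mathrm{trig})\in[-2,2]\times\mathbb R\times\{\cos,\sin\}$, define
$$h_\zeta(a)=e^{-W(\beta)/4}\,\theta(a-\beta)\,\mathrm{trig}(\xi a),\qquad h_{j,\zeta}(a)=h_\zeta(a/16^j).$$
Let $\sigma$ be the finite measure $e^{-W(\beta)/2}d\xi\,d\beta$ on each of the two copies of $[-2,2]\times\mathbb R$. Set
$$\Gamma(a,b)=\int e^{-W(\beta)}\theta(a-\beta)\theta(b-\beta)\,d\beta,\qquad\gamma(a)=\Gamma(a,a),$$
$$\Theta(a,b)=\int h_\zeta(a)h_\zeta(b)\,\sigma(d\zeta)=\Gamma(a,b)\int_{-2}^2\cos(\xi(a-b))\,d\xi ,$$
and $\Theta_j(a,b)=\Theta(a/16^j,b/16^j)$. Subadditivity of $W$ gives, for real $a,b$ and complex $z$,
$$\gamma(a)\le Ce^{-W(a)},\quad|\Gamma(a,b)|\le Ce^{-(W(a)+W(b))/2},\quad |h_\zeta(z)|+|\gamma(z)|\le Ce^{3|\operatorname{Im}z|-W(\operatorname{Re}z)/4}.\tag{8}$$

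We write $F^{\otimes2}$ for $F(a)F(b)$. A kernel is a *mixture* if $\Lambda(x;\cdot,\cdot)\,dx=\int F^{\otimes2}\pi(dx,dF)$ for a finite positive measure $\pi$, where each $F$ has one of the forms
$$h_{j,\zeta},\qquad h_{j,\zeta}\pm h_{j',\zeta'},\qquad 1-\eta\gamma(\cdot/16^j)\qquad(j,j'\ge0).\tag{9}$$
Until Step 5, the constants $C$ do not depend on $\eta$ or $\tau$.

**Step 3. Domination.** Let $\|F\|_W=\iint|F(a,b)|e^{(W(a)+W(b))/4}da\,db$. Call a real symmetric function $E(a,b)$ *admissible* if $\hat E$ is a function supported in $[-1/32,1/32]^2$ that coincides, on each open quadrant, with some $\hat F$ such that $\|F\|_W\le1$. We claim that
$$C\sum_{j\ge1}16^{-j}\Theta_j-E\tag{10}$$
is then an integral of terms $F^{\otimes2}$, with $F$ of the first two forms in (9), against a positive measure of mass at most $C$.

Choose a cut-off $\hat\rho$ supported in $(0,1]$ such that $\sum_{j\ge1}\hat\rho(16^ju)=1$ for $0<u\le1/32$. For instance, take $\chi(u)-\chi(16u)$ on $u>0$, where $\chi$ is a cut-off equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Split $\hat E$ into the pieces $\hat F(u,u')\hat\rho(\pm16^ju)\hat\rho(\pm16^{j'}u')$. For $j\ge1$,
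$$|\rho(\pm(a-a')/16^j)|\le Ce^{-W(a/16^j)}e^{W(a')/4}.$$
It follows that
$$E(a,b)=\sum_{j,j'\ge1}16^{-j-j'}F_{jj'}(a/16^j,b/16^{j'}),$$
where $F_{jj'}$ has spectrum in $[-1,1]^2$ and $|F_{jj'}(a,b)|\le Ce^{-W(a)-W(b)}$.

Expand $F_{jj'}$ in each variable by the inversion formula for the short-time Fourier transform with window $\theta$, that is, on the functions $\theta(a-\beta)\,\mathrm{trig}(\xi a)$. The coefficients vanish unless $|\xi|,|\xi'|\le2$, and they are at most $Ce^{-W(\beta)-W(\beta')}$. Let $\bar\sigma=\sum_{j\ge1}16^{-j}\delta_j\otimes\sigma$, and write $\iota=(j,\zeta)$. After taking real parts and symmetrizing, we obtain
$$E(a,b)=\iint\kappa(\iota,\iota')h_\iota(a)h_{\iota'}(b)\,d\bar\sigma\,d\bar\sigma,$$
with $\kappa$ real, symmetric and bounded by a constant $C_1$. The claim follows from the identity
$$C_1\iint h_\iota^{\otimes2}\,d\bar\sigma\,d\bar\sigma-E=\iint\Big\{\frac{|\kappa|}2\big(h_\iota-\operatorname{sgn}(\kappa)h_{\iota'}\big)^{\otimes2}+(C_1-|\kappa|)\,h_\iota^{\otimes2}\Big\}d\bar\sigma\,d\bar\sigma .$$

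**Step 4. An approximate solution.** We show that
$$\lambda\Theta+\frac2\eta\lambda\,(1-\eta\gamma)^{\otimes2}\equiv\frac2\eta\lambda+E,\tag{11}$$
where, for each $x$, the function $E(x;\cdot,\cdot)$ is $C(\eta+\tau)e^{-q(x)/2}$ times an admissible function.

First, let $A=|a+b|$ and apply (6) with $r^2=A+j$. For $j\ge1$,
$$\frac{|\mathcal D^j\lambda(x)|}{(2j)!}\le Ce^{-q(x)/2}e^{5w(A+j)}\Big(\frac{2A}{r^2}+\frac{16j^2}{r^4}\Big)^j\le C^je^{-q(x)/2}e^{(W(a)+W(b))/8}.$$
Expand the cosine in $\Theta$ and apply (7) to each term. For small $\tau$, we get $\lambda\Theta\equiv4\lambda\Gamma+E_1$, where $E_1$ is a series of products of $\Gamma$ with polynomials in $a+b$. By (8), this series converges in $\|\cdot\|_W$, and $\|E_1(x;\cdot,\cdot)\|_W\le C\tau e^{-q(x)/2}$. Its spectrum is contained in that of $\Gamma$, hence in $[-1/64,1/64]^2$.

Second, write $2\Gamma(a,b)=\gamma(a)+\gamma(b)-(a-b)^2R(a,b)$, where
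$$R(a,b)=\int e^{-W(\beta)}\Big(\int_0^1\theta'(ra+(1-r)b-\beta)\,dr\Big)^2d\beta .$$
The function $R$ is bounded, with spectrum in $[-1/32,1/32]^2$. On the Fourier side,
$$(\partial_u-\partial_{u'})^2\hat R=2\hat\Gamma-\hat\gamma\otimes\delta_0-\delta_0\otimes\hat\gamma.$$
Since $\hat R$ has compact support, integrating twice gives
$$\hat R(u,u')=2\int_0^\infty r\,\hat\Gamma(u-r,u'+r)\,dr-\big(u_++(-u')_+\big)\hat\gamma(u+u').$$
In particular, the first derivatives of $\hat R$ have no singular part.

We may multiply this formula by a cut-off equal to $1$ near the spectrum of $R$ and supported in $[-1/8,1/8]^2$. Only $r\le1$ then contributes. On each quadrant, $\hat R$ and its first derivatives are thus built from cut-offs times polynomials, multiplied either by translates of $\hat\Gamma$ and its derivatives, or by $\hat\gamma(u+u')$ and $\hat\gamma'(u+u')$. By (8), all these terms correspond to functions with finite $\|\cdot\|_W$. For the terms involving $\gamma$, this is because $\int(1+|a|)\gamma(a)e^{W(a)/2}da<\infty$.

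Hence $R$ and $(a+b)R$ are constant multiples of admissible functions. By (7),
$$4\lambda\Gamma\equiv2\lambda\{\gamma(a)+\gamma(b)\}+E_2,\qquad E_2=-2\tau R\,\mathcal D\lambda .$$
Finally,
$$\gamma(a)+\gamma(b)=\eta^{-1}\{1-(1-\eta\gamma)^{\otimes2}\}+\eta\gamma^{\otimes2}.$$
This proves (11), with $E=E_1+E_2+2\eta\lambda\gamma^{\otimes2}$.

**Step 5. Iteration.** Let $p$ be the probability density proportional to $e^{-q/4}$. We have $e^{-q/2}\le C\,p\star\lambda_{[j]}$, uniformly in $j\ge1$. Define
$$\mathcal T\Lambda=\epsilon\sum_{j\ge1}16^{-j}\,p\star\Lambda_{[j]},\qquad\epsilon=C_2(\eta+\tau).$$
For $C_2$ large, (10) shows that $\mathcal T(\lambda\Theta)-E$ is a mixture. Adding it to both sides of (11) gives
$$\lambda\Theta+P\equiv\frac2\eta\lambda+\mathcal T(\lambda\Theta),$$
where $P$ is a mixture whose mixing measure integrates $e^{q(x)/16}$.

Up to a factor $(\epsilon/15)^m$, the operator $\mathcal T^m$ moves a mass from a point $Z_m$ to $\sum_{i=0}^mr_iZ_i$. Here $Z_0,\dots,Z_{m-1}$ are i.i.d. with density $p$, and the $r_i$ are random with $0<r_i\le4^{-i}$. We have $q(\sum r_iZ_i)\le2\sum q(Z_i)$. So, for each of the kernels above, the integral of $e^{q(x)/32}$ against the mixing measure of its image under $\mathcal T^m$ is $O((C\epsilon)^m)$.

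Take $\eta$ and $\tau$ so small that $C\epsilon<1$. Applying $\mathcal T^m$ and summing over $m$, we obtain by telescoping
$$\lambda\Theta+\sum_{m\ge0}\mathcal T^mP\equiv\frac2\eta\sum_{m\ge0}\mathcal T^m\lambda .\tag{12}$$
The left side is a mixture. The right side is nonnegative and depends on $x$ only.

**Step 6. Back to measures.** For $F$ of the first two forms in (9), use
$$F^{\otimes2}+\eta^{-2}=\frac1{2\eta^2}\sum_\pm(1\pm\eta F)^{\otimes2}.$$
This amounts to adding the same positive measure in $x$ to both sides of (12). Normalizing the mixing measure then yields (i), with $k^*(s)=\pm\eta F(\tau s^2)$. Here $F$ is a sum of at most two dilates of the functions $\pm h_\zeta$ or $\gamma$. Both $\nu$ and the law of $Z$ integrate $e^{q/32}$. Property (iii) holds because $\lambda\Theta$ charges functions $h_\zeta$ with $h_\zeta'(0)\neq0$.

It remains to bound $k$. Let $k_0$ be defined by $k_0^*(s)=h_\zeta(s^2)$ or $k_0^*(s)=\gamma(s^2)$. By (8) and a shift of contour, for every $y>0$,
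$$|k_0(z)|\le Ce^{-y|z|+10q(y)}\int e^{6y|x|-10q(x)}dx .$$
Take $y=c_1q(z)/|z|$, with $c_1$ small and $|z|$ large. Distinguishing $|x|\le|z|/12$ from $|x|>|z|/12$, we find $6y|x|\le y|z|/2+q(x)$. Also $q(y)=o(q(z))$, because $y=o(|z|)$. So $|k_0|\le Ce^{-c_1q/4}$.

The function $k/\eta$ is a sum of at most two contracted copies of such functions $\pm k_0$. Hence $\int|k|e^{cq}\le C\eta$, with $c$ and $C$ independent of $\eta$.

A fixed contraction of the real line now replaces the weights $e^{cq}$ and $e^{q/32}$ by $e^{4q}$. Adding to $Z$ an independent uniform variable on $[-1,1]$ gives $\nu$ a density at most $Ce^{-2q}\le Ce^{-Q}$. Since $\eta$ was arbitrarily small, (ii) follows. □

### 6.4. Proof of Theorem 2

Apply Lemma 3 with a small $\eta'$. Put $b=\mu(\mathbb R)=1+\int k$ and $\nu'=\mathbb E[b^2\delta_Z]$. By (i), $\nu'$ and $\nu$ have the same mass. By **(B)** and (ii), $|k\star g|\le C\eta'g$. Hence $G_k=(g+k\star g)/b$ is a symmetric density between $(1-\eta)g$ and $(1+\eta)g$.

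Choose $\kappa>0$ with $\kappa\nu\le f$. Define the law of $(X,G)$ as
$$(f-\kappa\nu)\otimes\delta_g+\kappa\,\mathbb E\big[b^2\delta_{(Z,G_k)}\big].$$
This is a probability measure, and it satisfies (3) by (i). The law of $X$ is $f+\kappa(\nu'-\nu)$.

To see that $\nu'\ne\nu$, let $\mu_j=\int y^j\mu(dy)$ and $v=\int z^2k(z)dz$. Then $\mu_1=bZ$, $\mu_2=bZ^2+v$ and $\mu_3=bZ^3+3Zv$, so that
$$3\mu_2^2-2\mu_1\mu_3=b^2Z^4+3v^2.$$
By (i), $\mathbb E\mu_2^2=\mathbb E[\mu_1\mu_3]=\int y^4d\nu$. Therefore $\int y^4d(\nu-\nu')=3\mathbb Ev^2$, which is positive by (iii). □

### 6.5. Proof of Theorem 3

Equality of the laws of $\mathbf A$ and $\mathbf B$ means that
$$\psi(s,t)^2\,\psi(s+t,-s-t)=\psi(s+t,0)^2\,\psi(s,-s)\,\psi(t,-t),\tag{13}$$
and this follows from (3).

Conversely, assume (13). Near $0$, set $\varphi(s)=\psi(s,-s)^{1/2}$ and $h(s)=\psi(s,0)/\varphi(s)$. By continuity, $\psi(s,t)=h(s+t)\varphi(s)\varphi(t)$ near the origin. As in (5), $h(s-t)$ is a Gram kernel. By the theorem of Krein [1940], a continuous positive definite function on an interval extends to one on $\mathbb R$. So $h$ agrees near $0$ with the characteristic function of some variable $X_0$.

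Let $X_0'$ be a copy of $X_0$ and let $D$ be a within-pair difference, all three being independent. The characteristic functions of $X_0+X_0'+D$ and $Y+Y'$ agree near $0$. The two laws are then equal, since $Y$ has an exponential moment. Consequently,
$$\mathbb P(|X_0|>x)\le C\,\mathbb P\big(|Y|>(x-C)/2\big).$$
In case (a), it follows that $X_0$ is light.

In case (b), say $|X|\le1$. We show that $|X_0|\le1$. Let $t_*>0$ be the supremum of the $t$ such that $\mathbb Ee^{2t|X_0|}<\infty$. With $U$ as in Lemma 2, put $F(t)=Ue^{tX_0}$ for $|t|<t_*$. Analytic continuation of $v(-s)=e^{-2isX}v(s)$ gives $F(-t)=e^{-2tX}F(t)$. Hence
$$\langle F(t),e^{-2t'X}F(t')\rangle=\mathbb Ee^{(t-t')X_0}.\tag{14}$$

Suppose that $t_*<\infty$, and let $F_j$ be the Taylor coefficients of $F$ at a point $t_0\in(-t_*,t_*)$. The coefficient of $(t-t_0)^j(t'-t_0)^j$ in (14) is $(-1)^j\mathbb EX_0^{2j}/j!^2$, which is at most $C^{j+1}$ in modulus. Thus
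$$e^{-2t_*}\|F_j\|^2\le C^{j+1}+e^{2t_*}\|F_j\|\sum_{i=1}^j2^i\|F_{j-i}\| .$$
By induction, $\|F_j\|\le C_3^{j+1}$, with $C_3$ independent of $t_0$. But $\|F_j\|=\|X_0^je^{t_0X_0}\|/j!$. So $e^{tX_0}\in\mathbb L^2$ whenever $|t-t_0|<1/C_3$, which contradicts the definition of $t_*$.

Therefore $t_*=\infty$. Now (14) with $t'=t$ gives $\mathbb Ee^{2tX_0}=\|F(t)\|^2\le e^{2|t|}$ for all $t$. Hence $|X_0|\le1$.

In both cases, Lemma 2 shows that almost surely $G^*=\varphi$ near $0$. Since $G$ has an exponential moment almost surely, this determines $G$. So $G$ is nonrandom. □

### 6.6. Proof of Theorem 4

**Proof of (i).** We have $\mathbb E\|\hat\psi-\psi\|_\diamond^2\le8/M$, and Markov's inequality applies.

**Proof of (ii).** With probability at least $1-\alpha$, every element of $\hat{\mathcal C}$ comes from a model $(X,G)\in\mathcal P$ whose characteristic function is within $\delta=2\sqrt{8/(\alpha M)}$ of (3) in the norm $\|\cdot\|_\diamond$. Fix such a model, and let $X_0\sim f$. Put
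$$N=\Big\lfloor\frac{\log(1/\delta)}{20\log\log(1/\delta)}\Big\rfloor,$$
so that $\delta\le N^{-20N}$. It suffices to prove that $\mathcal W_1(X,X_0)\le CN^{-1/2}$.

Let $I\subset[-1,1]$ be a symmetric interval on which $g^*\ge1/2$. Let $\Pi$ be the orthogonal projection of $\mathbb L^2(I)$ onto the polynomials of degree less than $N$. By the Legendre expansion, such a polynomial $P$, with values in a Hilbert space, satisfies
$$\sup_{|s|\le H}\|P(s)\|\le(CH)^N\|P\|_{\mathbb L^2(I)}\qquad(H\ge1).\tag{15}$$

Let $v(s)=e^{isX}G^*(s)/g^*(s)$ and $v_0(s)=e^{isX_0}$, and put $V=\Pi v$ and $V_0=\Pi v_0$. Comparing $V_0$ with the Taylor polynomial of $v_0$ gives
$$\|V_0(s)-e^{isX_0}\|\le(CH/N)^N\qquad(|s|\le H,\ 1\le H\le N).\tag{16}$$
The integrals over the square and over the axis in $\|\cdot\|_\diamond$, together with (15), give for complex $|s|,|t|\le N$
$$|\mathbb EV(s)V(t)-\mathbb EV_0(s)V_0(t)|+|\mathbb EV(s)-\mathbb EV_0(s)|\le N^{-10N}.\tag{17}$$
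Since $\overline{V(s)}=V(-\bar s)$, this also compares $\|V(s)\|^2$ with $\|V_0(s)\|^2$. The integral over the antidiagonal and Pythagoras' theorem then yield
$$\int_I\|v-V\|^2\le\int_I\|v_0-V_0\|^2+CN^{-10N}\le(C/N)^{2N}.$$

Let $m$ and $d$ be the even and odd parts of $e^{-isX}V(s)$. Because $e^{-isX}v(s)$ is even, $\|d\|_{\mathbb L^2(I)}\le(C/N)^N$. Also $\|d(s)\|\le e^{CN}$ for $|s|\le N$. So the remainder of order $N$ in the Taylor expansion of $d$ is at most $(C|s|/N)^N$ for $|s|\le N/2$. Applying (15) to the Taylor polynomial, we get $\|d(s)\|\le(CH/N)^N$ for $|s|\le H$, whenever $1\le H\le N/2$.

Take $H=cN$, with $c$ so small that this bound and (16) are at most $e^{-3N}$. For $|s|\le H$, we have $\|m(s)\|\le e^{3H}$ and
$$\mathbb Em(s)^2=\mathbb EV(s)V(-s)+\mathbb Ed(s)^2=1+O(e^{-2N}).$$
The function $m$ is real on both axes, so $\log\|m\|\le1$ there. The first harmonic measure bound of Section 6.1 gives $\log\|m(s)\|\le1+C|s|^2/H$ for $|s|\le H/2$.

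Write $m(s)=\sum_jm_js^{2j}$. Cauchy's inequalities on $|s|=\sqrt H$ give $\|m_j\|\le CH^{-j}$. Moreover, $\|m_0-1\|\le Ce^{-N}$ by (16) and (17) at $s=t=0$.

By convolution with Jackson's kernel, a $1$-Lipschitz function on $[-1,1]$ vanishing at $0$ is within $C/T$ of a $1$-Lipschitz trigonometric polynomial $\chi(x)=\sum_{|l|\le T}c_le^{ilx}$ with $|c_l|\le C$. Take $T=\lfloor\sqrt H/2\rfloor$. Then
$$\mathbb E\chi(X_0)=\sum_lc_l\,\mathbb E[e^{ilX}m(l)]+O(Te^{-N})=\sum_{j\ge0}(-1)^j\,\mathbb E[m_j\chi^{(2j)}(X)]+O(Te^{-N}).$$
Bernstein's inequality gives $\|\chi^{(2j)}\|_\infty\le T^{2j-1}$ for $j\ge1$. Hence
$$|\mathbb E\chi(X_0)-\mathbb E\chi(X)|\le CTe^{-N}+C\sum_{j\ge1}H^{-j}T^{2j-1}\le CN^{-1/2}.$$
The Kantorovich–Rubinstein duality concludes the proof.

**Proof of (iii).** Let $f\ge c$ on $[x_0-r,x_0+r]\subset[-1,1]$. Apply Lemma 3 with $\ell(x)=\log^2(e+x)$ and $\eta$ small. By Section 6.4, there is $\omega\neq0$ such that $(\nu'-\nu)^*(\omega)\ne0$.

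Define $B>0$ by $Q(B)=2\log M$, so that $B\asymp\sqrt{\log M}\,\log\log M$. Let $\mu_B$ be $\mu$ with $k$ replaced by $k\mathbf 1_{[-B,B]}$, and set $\mu_B=0$ if $|Z|>B$. Let
$$K_B=\mathbb E[\mu_B\otimes\mu_B],\qquad \nu_B'=\mathbb E[\mu_B(\mathbb R)^2\delta_Z],$$
and let $\nu_B$ be the first marginal of $K_B$. By (i) and (ii) of Lemma 3, the following differences are all $O(M^{-2})$ in total variation: $\nu_B-\nu$, $\nu'_B-\nu'$, and the difference between $K_B$ and the image of $\nu_B$ on the diagonal.

Let $h=r/(4B)$, and denote by a superscript $h$ the image of a measure under $y\mapsto hy$. Put
$$p(x)=\kappa\,\{1+\cos(\omega x/h)\}\,\mathbf 1_{|x-x_0|\le r/2}.$$
For a small fixed $\kappa>0$, we have $|p\star\nu_B^h|\le f$.

Build a twin model as in Section 6.4, from two parts. The first is $(f-p\star\nu_B^h)\otimes\delta_g$. In the second, which has weight $\mu_B(\mathbb R)^2\,p(x)\,dx\,d\mathbb P$, we take $X=x+hZ$, and the measurements have conditional law $\delta_x\star\mu_B^h\star g/\mu_B(\mathbb R)$. This is a probability law by **(B)**, and it is symmetric about $X$.

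This model belongs to $\mathcal P$. Its singletons have exactly the law $f\star g$. Its pairs are within $O(M^{-2})$ of the classical ones in total variation. So the two laws of the full data are within $O(1/M)$, whatever $n$ is.

The target of the new model is $f_1=f+p\star(\nu'_B-\nu_B)^h$. As $M\to\infty$,
$$(f_1-f)^*(\omega/h)=p^*(\omega/h)\,(\nu_B'-\nu_B)^*(\omega)\longrightarrow\frac{\kappa r}2\,(\nu'-\nu)^*(\omega)\ne0 .$$
Hence $\mathcal W_1(f,f_1)\ge ch$. Under $(f,g)$, the set $\mathcal C$ contains both $f$ and $f_1$ with probability at least $1-2\alpha-O(1/M)$. □
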